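# Synergy without interaction: the size and sample complexity of high-order multivariate synergy in logistic regression with independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Multivariate synergy is used to screen for interactions among genetic markers. In logistic regression with independent binary features, it is known to approximate a squared interaction effect when the dimension is fixed and the effects tend to zero. This leaves open how the measure behaves as its order $k$ grows.

**Results:** For independent binary features, large $k$, and log-odds bounded by any $R\in[e^{-k},\infty]$, we prove that the largest absolute synergy of order $k$ is $2^ke^{-\Theta(u)}$, where $u=k^{1/3}+\sqrt{k\log(1+1/R)}$. Estimating it to accuracy $\delta\le1$ takes $4^ke^{-\Theta(u)}/\delta^2$ samples in the worst case. We also find a sharp transition in a model with no interactions, namely the additive model with $d$ uniform features and equal effects $b/\sqrt d$. For all but countably many $b$, there is a critical order proportional to $\sqrt d$. At smaller multiples of $\sqrt d$ the synergy is exponentially small for every intercept. At larger multiples it is exponentially large for suitable bounded intercepts.

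**Conclusions:** At high orders, synergy can be exponentially large and exponentially costly to estimate, even when the features are independent, have small effects and do not interact.

**Keywords:** Multivariate synergy, Interaction information, Logistic regression, Epistasis, Sample complexity

## Background

The multivariate synergy of $k$ features and an outcome, also called interaction information, is an alternating sum of $2^k$ conditional entropies [1, 2]. It is defined at every order and requires no model fitting, which makes it attractive for Genome-Wide Association Studies (GWAS). A large value is commonly read as evidence that the $k$ features act jointly.

Xu, Qian, Yu, Zhang and Cui [3] gave this reading a theoretical basis. They considered logistic regression with independent binary features, interactions of all orders, and coefficients bounded by $C$. For uniform features, they proved that the synergy of a set $S$ equals $\beta_S^2/8+O(C^4)$, where $\beta_S$ is the coefficient of the corresponding product term. They also showed that the plug-in estimator reaches accuracy $\delta$ with $4^k/\delta^2$ samples, up to factors polynomial in $k$ and $\log(1/\delta)$. Their expansion does not track how the remainder depends on the order, and their sample bound is only a sufficient condition.

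Synergy is known to arise without a matching mechanism. Pairwise spin systems can have nonzero higher-order information [4], and additive logits can show synergy between two inputs [5]. Menesse et al. [6] expanded Shannon measures around independence and showed how low-order Fourier components combine into high-order terms. The related mutual information expansion of entropy can diverge for Gaussian variables with long-range correlations [7]. These works do not determine the size of the effect for independent features as the order grows. The optimal rates for estimating one entropy [8, 9] do not determine the rate for synergy either, because its terms cancel heavily.

This paper determines the size of the synergy, and the cost of estimating it, in the model of [3]. The exponential rates are $2^k$ and $4^k$. Independence of the features saves a stretched-exponential factor, whose exponent we find up to absolute constants. With unrestricted log-odds that exponent is $k^{1/3}$, and it is attained by a model whose only interactions form a star. For an additive model with uniform features and equal effects, we locate the order at which the synergy first explodes.

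The proofs draw on several existing ideas. The upper bound combines random restrictions [10], a counting argument related to the deletion method [11], and the level inequalities of Boolean analysis [12, 13]. The lower bound uses the classical principle that averaging two shifts of a function can preserve the location of its zeros [14]. The additive model is treated by singularity analysis of finite differences, in the spirit of [15].

## Methods

### System model

Let $X_1,\dots,X_d\in\{\pm1\}$ be independent features, and let the outcome $Y\in\{\pm1\}$ satisfy

$$\Pr(Y=1\mid X=x)=\sigma(\eta(x)),\qquad \eta(x)=\sum_{A\subseteq\{1,\dots,d\}}\beta_A\prod_{i\in A}x_i, \tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$. We call $\eta$ the log-odds and write $\operatorname{logit}=\sigma^{-1}$. Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$.

Fix $S=\{1,\dots,k\}$ with $2\le k\le d$. For $T\subseteq S$, put $\chi(T)=(-1)^{k-|T|}$. For a function $f$ of $X_S$, put $f_T=\mathbb E[f\mid X_T]$. With $f=\Pr(Y=1\mid X_S)$, the **synergy of order $k$** is

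$$\mathcal S(X_S;Y)=-\sum_{T\subseteq S}\chi(T)H(Y\mid X_T)=-\sum_{T\subseteq S}\chi(T)\,\mathbb E\,h(f_T). \tag{2}$$

We also denote it by $\mathcal S$ or $\mathcal S(f)$. It is the mean of the pointwise synergy

$$\iota=\sum_{T\subseteq S}\chi(T)\log p(Y\mid X_T),$$

where $p(y\mid x_T)=\Pr(Y=y\mid X_T=x_T)$.

We study two classes of models. In both, $d\ge k$ and the feature frequencies are arbitrary.

- $\mathcal L(k,R)$ consists of the models with $\max_x|\eta(x)|\le R$. We allow $R=\infty$.
- $\mathcal B(k,C)$ consists of the models with $|\beta_A|<C$ for every $A$. This is the class of [3].

The letters $c$ and $K$ denote positive constants that may change from line to line. These constants, and those implied by $O$, $\Theta$ and $\asymp$, are absolute except in the proof of Theorem 5. "Large $k$" means that $k$ exceeds an absolute constant.

### Size of the multivariate synergy

Define

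$$u(k,R)=k^{1/3}+\sqrt{k\log(1+1/R)}.$$

**Theorem 1** *For large $k$ and every $R\in[e^{-k},\infty]$,*

$$2^ke^{-Ku(k,R)}\le\sup_{\mathcal L(k,R)}|\mathcal S|\le\sup_{\mathcal L(k,R)}(\mathbb E\iota^2)^{1/2}\le2^ke^{-cu(k,R)}.$$

*The lower bound is attained with $d=k$ and uniform features. The upper bound also holds for independent features on arbitrary finite alphabets.*

*Proof* The proof is given in Additional file 1. □

The theorem has three regimes.

| Bound on the log-odds | Largest absolute synergy |
|---|---|
| $e^{-k}\le R\le1$ | $2^k\exp\big(-\Theta(\sqrt{k\log(2/R)})\big)$ |
| $1\le R\le k^{1/3}$ | $2^k\exp\big(-\Theta(\sqrt{k/R})\big)$ |
| $R\ge k^{1/3}$ | $2^k\exp\big(-\Theta(k^{1/3})\big)$ |

A fixed bound on the coefficients, however small, eventually gives the last regime.

**Corollary 2** *For $C>0$ and large $k>C^{-2}$,*

$$\sup_{\mathcal B(k,C)}|\mathcal S|=2^k\exp(-\Theta(k^{1/3})).$$

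*The lower bound is attained with $d=k$, uniform features and $\sum_A\beta_A^2\le1/k$.*

*Proof* The upper bound is the case $R=\infty$ of Theorem 1.

For the lower bound, let $\ell=\lceil2\log_2k\rceil$. Theorem 1 gives log-odds $\eta^*$ on $k-\ell$ uniform features with $|\eta^*|\le k^{1/3}$, such that $f^*=\sigma(\eta^*)$ satisfies $|\mathcal S(f^*)|\ge2^{k-\ell}e^{-Kk^{1/3}}$. Add $\ell$ uniform features. Set $\eta=\eta^*$ when all of them equal $1$, and $\eta=0$ otherwise. By Parseval's identity, $\sum_A\beta_A^2\le2^{-\ell}k^{2/3}\le1/k$.

Group the terms of (2) by the number $j$ of added features in $T$. This gives

$$\mathcal S=\sum_{j=0}^{\ell}(-1)^{\ell-j}\binom\ell j2^{-j}\,\mathcal S\Big(\tfrac12+2^{j-\ell}\big(f^*-\tfrac12\big)\Big),$$

where the synergies on the right have order $k-\ell$. For $j<\ell$ their arguments take values in $[1/4,3/4]$. By Theorem 1 with $R=\log3$, these terms total at most $2^ke^{-c\sqrt k}$. The term $j=\ell$ therefore dominates. □

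The next result shows that a bound on the log-odds keeps the synergy bounded only if it is exponentially small in $k$.

**Corollary 3** *If $R\le2^{-k/2}$, then $|\mathcal S|\le1/8$ throughout $\mathcal L(k,R)$. There is an absolute $c_0>0$ such that, for large $k$ and $R\ge e^{-c_0k}$, some model in $\mathcal L(k,R)$ has $|\mathcal S|\ge1.9^k$.*

*Proof* The first claim follows from (2) and $0\le\log2-h(f_T)\le R^2/8$. The second follows from Theorem 1 with $c_0$ small. □

### Sample complexity of estimation

For a class $\mathcal M$, let $N(\mathcal M,\delta)$ be the least $N\ge1$ such that some estimator based on $N$ independent samples has $\mathbb E|\hat{\mathcal S}-\mathcal S|\le\delta$ throughout $\mathcal M$. The plug-in estimator of [3] is

$$\hat{\mathcal S}_N=-\sum_{T\subseteq S}\chi(T)\hat H_N(X_T,Y),$$

where $\hat H_N$ denotes empirical entropy.

**Theorem 4** *Let $k$ be large and $0<\delta\le1$. For $R\in[e^{-k},\infty]$,*

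$$N(\mathcal L(k,R),\delta)=\frac{4^k\,e^{-\Theta(u(k,R))}}{\delta^2}.$$

*If $k>C^{-2}$, then*

$$N(\mathcal B(k,C),\delta)=\frac{4^k\,e^{-\Theta(k^{1/3})}}{\delta^2}.$$

*The plug-in estimator achieves both upper bounds. Both lower bounds hold even when the features are known to be uniform.*

*Proof* The proof is given in Additional file 1. □

The sufficient sample size of [3] can thus be reduced by a stretched-exponential factor, but no estimator can improve its base $4$.

## Results

We now show that exponentially large synergy needs no high-order terms in (1).

### An additive polygenic model

Fix $b>0$ and consider $d$ uniform features with

$$\eta(x)=a+\beta\sum_{i=1}^dx_i,\qquad\beta=b/\sqrt d. \tag{3}$$

All interaction coefficients vanish, and the log-odds have variance $b^2$. Write $\mathcal S_{k,d}(a)$ for the synergy of order $k$.

Let $\zeta$ be standard normal. The limiting risk curve $z\mapsto\mathbb E\,\sigma(z+b\zeta)$ extends to an entire function $G$. Define

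$$v=v(b)=\min\{|\operatorname{Im}z|:G(z)\in\{0,1\}\}.$$

We show in Additional file 1 that this minimum exists and that $v\ge\pi$. For $x>0$, let

$$\Phi(x)=\max_{\omega>0}\Big\{\log(1-\cos\omega)-\frac\omega x\Big\}=\log\frac{2x^2}{1+x^2}-\frac2x\arctan x.$$

The unique maximizer is $\omega=2\arctan x$. The function $\Phi$ increases from $-\infty$ to $\log2$, and its zero is $x_*\approx4.19$.

**Theorem 5** *In model (3), let $d\to\infty$ and $k\beta\to\lambda\in(0,\infty)$.*

*(i) For every $b>0$,*

$$\limsup\frac1k\log\sup_{a\in\mathbb R}|\mathcal S_{k,d}(a)|\le\Phi(\lambda/v).$$

*(ii) For every $b$ outside a fixed countable set and every $\lambda>x_*v$, there is a convergent sequence of intercepts $a_d$ such that*

$$\lim\frac1k\log|\mathcal S_{k,d}(a_d)|=\Phi(\lambda/v)>0.$$

*Proof* The proof is given in Additional file 1. □

For these $b$, the critical order is asymptotic to $x_*v/\beta$, which exceeds $13/\beta$. Below the threshold, the synergy reflects the absence of interactions up to an exponentially small error. Above it, the synergy grows exponentially at the intercepts $a_d$, with a base that tends to $2$ as $\lambda\to\infty$.

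By Lemma 11 below, estimating the synergy over additive models then takes at least $e^{2k(\Phi(\lambda/v)+o(1))}/\delta^2$ samples. The adjusted synergy of [3] equals $8\mathcal S$ for uniform features, so it undergoes the same transition.

### A pairwise model

One modifier that reverses the effects of the other features already attains the largest size allowed by Theorem 1.

**Theorem 6** *For large $k$, consider $k+1$ uniform features with*

$$\eta(x)=a+k^{-1/3}\,x_{k+1}\sum_{i=1}^kx_i.$$

*For a suitable intercept $a=-\Theta(k^{1/3})$, we have $|\mathcal S(X_S;Y)|=2^k\exp(-\Theta(k^{1/3}))$.*

*Proof* The proof is given in Additional file 1. □

The interaction graph here is a star, and no two features in $S$ interact.

## Discussions

These results are consistent with the expansion in [3] for fixed dimension and $C\to0$. They do not argue against screening pairs or triples. They show that the expansion is far from uniform in the order. In Corollary 2, its main term $\beta_S^2/8$ is at most $1/(8k)$, while its remainder has size $2^{k-o(k)}$.

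Independence is essential to the upper bound for general alphabets. Let $X_1,\dots,X_k$ be shares of a uniform bit $Y$ in a secret-sharing scheme with threshold $r=\lceil k/2\rceil$ [16]. Then (2) gives $|\mathcal S|=\binom{k-1}{r-1}\log2\asymp2^k/\sqrt k$.

The explosion also depends on the use of entropy. For uniform features, replacing $H(Y\mid X_T)$ in (2) by $\mathbb E\operatorname{Var}(Y\mid X_T)$ gives $(\mathbb E[Y\prod_{i\in S}X_i])^2$. This quantity is at most $1$ and can be estimated from $O(\delta^{-2})$ samples at every order. Accordingly, Theorem 4 concerns the estimation of synergy and gives no lower bound for detecting interactions by other means.

We have not found the best constants in the exponents of Theorem 1. Theorem 5 is asymptotic and assumes equal effects and uniform features. It identifies the first order at which some intercept fails, and leaves open the critical order for a prescribed intercept.

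## Conclusions

In logistic regression with independent binary features and any fixed coefficient bound, the largest absolute synergy of order $k$ is $2^k\exp(-\Theta(k^{1/3}))$ as $k\to\infty$. The worst-case sample complexity at accuracy $\delta\le1$ is $4^k\exp(-\Theta(k^{1/3}))/\delta^2$. Exponential growth occurs even in additive models with vanishing individual effects. A large synergy of high order therefore does not by itself establish an interaction.

## Additional file 1: Lemmas and proofs

Throughout, $\mathbb E_T$ averages over a uniform subset $T\subseteq S$, and $Z_m$ denotes a sum of $m$ independent uniform signs.

### Upper bound in Theorem 1

For a function $g$ of independent variables, write $g=\sum_Ag^{=A}$ for its Hoeffding decomposition [12]. If $\mathbb E_i$ averages over coordinate $i$, then

$$g^{=A}=\prod_{i\in A}(1-\mathbb E_i)\prod_{i\notin A}\mathbb E_i\;g,\qquad \mathbb E[g\mid X_T]=\sum_{A\subseteq T}g^{=A}.$$

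For $g>0$ and $\rho>0$, put

$$\Lambda_\rho(g)=\frac1{\mathbb Eg}\sum_{A\ne\emptyset}\rho^{|A|}\,\mathbb E|g^{=A}|.$$

**Lemma 7** *Let $g>0$ be a function of at most $k$ independent variables. Then $\Lambda_\rho(g)\le1/4$ in each of the following cases:*

*(a) $g\le e^s\,\mathbb Eg$ with $s\ge2$, and $\rho=1/(40\sqrt{sk})$;*

*(b) $|g/\mathbb Eg-1|\le2R$ with $0<R\le1/64$, and $\rho=\frac14\sqrt{\log(1/R)/k}$.*

*Proof* We use Rio's inequality [13]: if $r\ge2$ and $\mathbb E[W\mid V]=0$, then $\|V+W\|_r^2\le\|V\|_r^2+(r-1)\|W\|_r^2$. Apply it to $U=\mathbb E_iU+(1-\mathbb E_i)U$, one coordinate at a time. For every function $U$ this gives

$$\|U\|_r^2\le\sum_A(r-1)^{|A|}\|U^{=A}\|_r^2.$$

Normalize so that $\mathbb Eg=1$, fix $j\ge1$, and take $U=\sum_{|A|=j}(\operatorname{sign}g^{=A})^{=A}$. Each summand is bounded by $2^j$, so $\|U\|_r^2\le(4rk)^j/j!$. Moreover, $\mathbb E[(g-1)U]=\sum_{|A|=j}\mathbb E|g^{=A}|$. Hölder's inequality with $r'=r/(r-1)$ yields

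$$\Lambda_\rho(g)\le\|g-1\|_{r'}\sum_{j\ge1}\frac{(2\rho\sqrt{rk})^j}{\sqrt{j!}}.$$

In case (a), take $r=s$. Then $\|g\|_{r'}\le\|g\|_\infty^{1/r}\le e$, so the right side is at most $(e+1)/19<1/4$.

In case (b), take $r=2$. Cauchy–Schwarz gives $\sum_{j\ge1}x^j/\sqrt{j!}\le e^{x^2}$. The right side is thus at most $2Re^{8\rho^2k}=2\sqrt R\le1/4$. □

A *restriction* of $f$ is a function obtained by fixing some of its coordinates.

**Lemma 8** *Let $f$ be a function of $X_S$ with values in $(0,1]$, and let $\rho,\tau\in(0,1]$. Suppose that $\Lambda_\rho(g)\le1/4$ for every restriction $g$ of $f$ with $\mathbb Eg\ge\tau$. Then*

$$\mathbb E\Big[f\cdot\big(\mathbb E_T\,\chi(T)\log f_T\big)^2\Big]\le K\Big(e^{-\rho k/50}+(\tau e^{\rho k})^{1/2}\Big).$$

*The second term may be omitted if $f\ge\tau$ everywhere.*

*Proof* We reveal most of $T$ and leave unrevealed a set of coordinates on which $\log f_T$ has almost no correlation with parity.

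*Step 1: the procedure.* Put $p=\rho/(2e)$. Independently place each coordinate in a set $I$ with probability $p$, in a set $T_0$ with probability $(1-p)/2$, or in neither. Let $B$ be an independent uniform subset of $S$. Then $T=T_0\cup(I\cap B)$ is uniform. Given $T_0$, the remaining coordinates belong to $I$ independently, each with probability at most $2p$.

Given $X=x$, start with $Q=\emptyset$ and repeat the following steps.

1. Put $V=T_0\cup(Q\cap B)$ and $g=f(x_V,\cdot)$, so that $\mathbb Eg=f_V(x)$. If $\mathbb Eg<\tau$, *abort*.
2. Put $w(A)=|g^{=A}(x_A)|/\mathbb Eg$. If $\sum_{\emptyset\ne A\subseteq I\setminus Q}w(A)\le1/2$, *stop*.
3. Otherwise choose a nonempty $A\subseteq I\setminus Q$ with probability proportional to $w(A)$, and add it to $Q$.

In step 3, a given set $A$ is chosen with probability at most $2w(A)$. From now on, $Q$, $V$ and $g$ denote the final values, and $I^*=I\setminus Q$.

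*Step 2: few coordinates are removed.* Condition on $T_0$ and $B$. Fix disjoint nonempty sets $A_1,\dots,A_l$ outside $T_0$. Let $w_i$ be the weight function obtained from $A_1\cup\dots\cup A_{i-1}$, taken to be zero if that state aborts. These functions do not depend on $I$. Hence the probability that the first $l$ choices are $A_1,\dots,A_l$ is at most

$$\mathbb E_X\prod_{i=1}^l2(2p)^{|A_i|}w_i(A_i).$$

Multiply this by $e^{|A_1|+\dots+|A_l|}$. The first $l-1$ factors, and the restriction defining $w_l$, depend only on the features in $T_0\cup A_1\cup\dots\cup A_{l-1}$. Condition on these features, integrate over the others, and sum over $A_l$. Since $2ep=\rho$, the last factor contributes at most $2\cdot\frac14=\frac12$. Repeating this for $A_{l-1},\dots,A_1$ gives

$$\mathbb Ee^{|Q|}\le\sum_{l\ge0}2^{-l}=2.$$

By Cauchy–Schwarz,

$$\mathbb E\,2^{-|I^*|}\le\big(\mathbb Ee^{-|I|}\,\mathbb Ee^{|Q|}\big)^{1/2}\le\sqrt2\,e^{-pk/4}. \tag{4}$$

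*Step 3: cancellation.* Let $\mathcal H$ be generated by $X$, $T_0$, $I$, the choices of the procedure and $B\cap Q$. The procedure reads $B$ only on $Q$, so $B\cap I^*$ is uniform given $\mathcal H$. If the procedure stops without aborting, then

$$f_T=f_V\Big(1+\sum_{\emptyset\ne A\subseteq I^*}c_A\mathbf 1\{A\subseteq B\}\Big),\qquad\sum_A|c_A|\le\tfrac12,$$

where $c_A=g^{=A}(x_A)/\mathbb Eg$. Products of these indicators are indicators of the same form. The power series of the logarithm therefore gives

$$\log f_T=\log f_V+\sum_{\emptyset\ne A\subseteq I^*}e_A\mathbf 1\{A\subseteq B\},\qquad\sum_A|e_A|\le\log2.$$

If $I^*\ne\emptyset$, only the term $A=I^*$ correlates with $\chi(T)$. Thus

$$\big|\mathbb E[\chi(T)\log f_T\mid\mathcal H]\big|\le2^{-|I^*|}. \tag{5}$$

*Step 4: the exceptional event.* Let $\mathcal E$ be the event that the procedure aborts or $I^*=\emptyset$. For each fixed set $V$, we have $\mathbb E[f\,\mathbf 1\{f_V<\tau\}]\le\tau$. Given $T_0$ and $I$, there are at most $2^{|I|}$ possible sets $V$. Together with (4), this gives

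$$\mathbb E[f\,\mathbf 1_{\mathcal E}]\le\tau e^{pk}+\sqrt2\,e^{-pk/4}.$$

The first term is absent if $f\ge\tau$. Also $\mathbb E[f\log^4f_T]=\mathbb E[f_T\log^4f_T]\le K$. By (5), Jensen's inequality and Cauchy–Schwarz, the quantity in the lemma is at most

$$\mathbb E\,4^{-|I^*|}+\mathbb E[f\,\mathbf 1_{\mathcal E}\log^2f_T]\le\sqrt2\,e^{-pk/4}+K\,\mathbb E[f\,\mathbf 1_{\mathcal E}]^{1/2}.$$

Since $p/8\ge\rho/50$, the lemma follows. □

Now apply Lemma 8 to $f=\Pr(Y=y\mid X_S)$ for $y=1$ and $y=-1$. The two left sides add up to $4^{-k}\mathbb E\iota^2$. We use three choices of parameters.

- For any $R$, take $s=k^{1/3}$ and $\tau=e^{-s}$ in Lemma 7(a). Then $\rho k=s/40$, and the bound is $Ke^{-ck^{1/3}}$.
- For $1/64\le R<\infty$, take $s=R+2$ and $\tau=e^{-s}$ in Lemma 7(a). Here $f\ge\tau$, and the bound is $Ke^{-c\sqrt{k/(R+2)}}$.
- For $e^{-k}\le R<1/64$, every restriction satisfies $|g/\mathbb Eg-1|\le e^R-1\le2R$. Lemma 7(b), with $\tau=\min f$, gives the bound $Ke^{-c\sqrt{k\log(1/R)}}$.

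The best applicable bound is at most $Ke^{-cu(k,R)}$, and the prefactor can be absorbed for large $k$. Nothing above used that the features are binary. This proves the upper bound. □

### Lower bound in Theorem 1

Let the features be uniform. Let $D\ge3$ be an integer and $\theta=\pi/D$. For a smooth $2\pi$-periodic function $F$, put $F_m(\varphi)=\mathbb EF(\varphi+\theta Z_m)$. The $D$-th Fourier coefficient of $F$ is $\frac1{2\pi}\int_0^{2\pi}F(\varphi)e^{-iD\varphi}\,d\varphi$.

**Lemma 9** *Let $\mu>0$, $0<\nu\le1$ and $\mu\le F\le1-2\mu$. Suppose that for every $0\le m\le k$, the $D$-th Fourier coefficient of $\operatorname{logit}F_m$ is real and at most $-\nu$. Then for some $\varphi$ and some $t\in[0,\mu]$,*

$$\Big|\mathcal S\Big(t+F\big(\varphi+\theta\textstyle\sum_{i\le k}x_i\big)\Big)\Big|\ge2^k\nu^2\mu/8.$$

*Proof* For $f=F(\varphi+\theta\sum_ix_i)$ we have $f_T=F_{k-|T|}(\varphi+\theta\sum_{i\in T}x_i)$. This shift multiplies the $D$-th Fourier coefficient by $e^{i\pi\sum_{i\in T}x_i}=(-1)^{|T|}$, which cancels the alternating sign $\chi(T)$. Hence

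$$J(\varphi)=\mathbb E_T\,\chi(T)\,\mathbb E\operatorname{logit}f_T$$

has a Fourier coefficient of modulus at least $\nu$. Fix $\varphi$ with $|J(\varphi)|\ge\nu$.

Put $\Gamma(t)=2^{-k}\mathcal S(f+t)$. By (2), $\Gamma'(0)=J(\varphi)$, and $|\Gamma''|\le2/\mu$ on $[0,\mu]$. At $t=\nu\mu/2$, Taylor's theorem gives $|\Gamma(t)-\Gamma(0)|\ge\nu^2\mu/4$. One of these two values has the required size. □

For strong signals, we need a function whose averages have complex zeros close to the real axis.

**Lemma 10** *There is an absolute constant $K_0$ with the following property. Let $k$ be large, let $1\le n\le k^{1/3}$ be an integer, and let $D=\lceil K_0\sqrt{nk}\rceil$. Put $Q_m(\varphi)=\mathbb E\sin^{2n}((\varphi+\theta Z_m)/2)$. For $k\le m\le2k$,*

$$Q_m(\varphi)=Q_m(0)\prod_{l=1}^n\Big(1+\frac{\sin^2(\varphi/2)}{\sinh^2(y_l/2)}\Big), \tag{6}$$

*where $y_l=y_l(m)>0$, $\min_ly_l\le1/(2n)$ and $Q_m(0)\ge e^{-Kn}$.*

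*Proof* We first show by induction on $m$ that $Q_m$ is a nonzero real multiple of a product of $2n$ factors $\sin((\varphi-iy)/2)$ with $y$ real. This is clear for $m=0$.

Since $Q_m$ is real and even, $Q_{m+1}(iy)=\operatorname{Re}Q_m(\theta+iy)$. As $y$ runs over $\mathbb R$, the argument of each factor of $Q_m(\theta+iy)$ increases from $-(\pi-\theta)/2$ to $(\pi-\theta)/2$. Because $n\theta<\pi/2$, the sum of these arguments passes through $2n$ odd multiples of $\pi/2$. So $Q_{m+1}$ has $2n$ distinct imaginary zeros $\pm iy_l$.

As $Q_{m+1}$ is a nonzero real polynomial of degree at most $n$ in $\cos\varphi$, it is a real multiple of $\prod_l(\cosh y_l-\cos\varphi)$. The identities

$$\cosh y-\cos\varphi=2\sin\tfrac{\varphi-iy}2\sin\tfrac{\varphi+iy}2=2\sinh^2\tfrac y2+2\sin^2\tfrac\varphi2$$

complete the induction and give (6).

Next let $W=|\sin(\theta Z_m/2)|$ with $k\le m\le2k$. There are constants $c_1,K_1$, independent of the large constant $K_0$, such that

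$$c_1/K_0\le\|W\|_{2n}\le\|W\|_{4n}\le K_1/K_0.$$

The upper bound follows from Khintchine's inequality. The lower bound follows from $\Pr(\sqrt{nm}\le Z_m\le2\sqrt{nm})\ge e^{-Kn}$, a consequence of Stirling's formula. In particular, $Q_m(0)\ge(c_1/K_0)^{2n}$.

By log-convexity of moments,

$$\frac{\mathbb EW^{2n}}{\mathbb EW^{2n-2}}\le\Big(\frac{\mathbb EW^{4n}}{\mathbb EW^{2n}}\Big)^{1/n}\le\frac{K_1^4}{c_1^2K_0^2}.$$

Put $\alpha_l=1/\sinh^2(y_l/2)$. Differentiating (6) twice at zero gives, for $K_0$ large,

$$\sum_l\alpha_l=n(2n-1)\frac{\mathbb EW^{2n-2}}{\mathbb EW^{2n}}-2n^2\ge c_2n^2K_0^2,$$

with $c_2$ independent of $K_0$. Thus $\alpha=\max_l\alpha_l\ge1$, and we may choose $\varphi$ with $\sin(\varphi/2)=\alpha^{-1/2}$. Using (6) for the lower bound and Minkowski's inequality for the upper bound,

$$\frac{c_2n^2K_0^2}{2\alpha}\le\log\frac{Q_m(\varphi)}{Q_m(0)}\le2n\log\Big(1+\frac{\alpha^{-1/2}}{\|W\|_{2n}}\Big)\le\frac{2nK_0}{c_1\sqrt\alpha}.$$

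Hence $\sqrt\alpha\ge c_1c_2nK_0/4$. For $K_0$ large enough, $\min_ly_l\le2/\sqrt\alpha\le1/(2n)$. □

We now prove the lower bound. Let $R_0$ be a sufficiently large absolute constant.

*Case $R\ge R_0$.* Take $n=\lfloor\min(R/R_0,k^{1/3})\rfloor$, take $D$ as in Lemma 10, and put $F=Q_k/2$. Then $F_m=Q_{k+m}/2$, and $\mu\le F\le1/2$ with $\mu=e^{-Kn}\le1/4$. For $0\le t\le\mu$, we have $|\operatorname{logit}(F+t)|\le Kn\le R$.

We use the expansion

$$\log(\cosh y-\cos\varphi)=\text{const}-2\sum_{j\ge1}\frac{e^{-jy}}j\cos j\varphi.$$

It shows that the $D$-th Fourier coefficient of $\log F_m$ is $-D^{-1}\sum_le^{-Dy_l}\le-e^{-D/(2n)}/D$.

On the strip $|\operatorname{Im}\varphi|\le1/n$, we have $|F_m|\le\frac12\cosh^{2n}(1/(2n))\le\frac12e^{1/4}$. So $\log(1-F_m)$ is holomorphic and bounded by $2$ there, and its $D$-th coefficient has modulus at most $2e^{-D/n}$. Both coefficients are real, since $F_m$ is even.

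As $D/n\ge k^{1/3}$ and $D\le k$, Lemma 9 applies for large $k$ with $\nu=e^{-D/n}$. Both $D/n$ and $n$ are $O(u(k,R))$, which proves this case.

*Case $e^{-k}\le R<R_0$.* Put $w=\log(1+1/R)$, so that $c\le w\le k+1$. Choose an odd $D\ge3$ with $D\asymp\sqrt{k/w}$. Let $r=\min(R,1)/8$, $F=(1-r\cos\varphi)/2$ and $\mu=r/2$. Then $|\operatorname{logit}(F+t)|\le R$ for $0\le t\le\mu$.

With $r_m=r\cos^m\theta$,

$$\operatorname{logit}F_m=-2\sum_{j\text{ odd}}\frac{(r_m\cos\varphi)^j}j.$$

Powers of the cosine have nonnegative Fourier coefficients, so the $D$-th coefficient is at most $-2(r_m/2)^D/D$. Since $r_m\ge re^{-Kk/D^2}$, Lemma 9 applies with

$$\nu=e^{-K(Dw+k/D)}\ge e^{-K\sqrt{kw}}.$$

Finally, $\log(1/\mu)=O(w)=O(\sqrt{kw})$. This completes the proof of Theorem 1. □

### Proof of Theorem 4

**Lemma 11** *Suppose that, for a fixed feature distribution, $\mathcal M$ contains the models with log-odds $t\eta$ for all $t\in[0,1]$. If $\mathcal S$ is the synergy at $t=1$, then*

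$$N(\mathcal M,\delta)\ge\frac{c\,\mathcal S^2}{(1+\mathbb E\eta^2)\,\delta^2}.$$

*Proof* Given $N$, divide $[0,1]$ into $J=\lceil\sqrt{N(1+\mathbb E\eta^2)}\rceil$ equal intervals. The synergy vanishes at $t=0$, so it changes by at least $|\mathcal S|/J$ across one of them.

Two Bernoulli laws whose logits differ by $\Delta$ have Kullback–Leibler (KL) divergence at most $\Delta^2/8$. The laws of $N$ samples at the two endpoints therefore have divergence at most $1/8$, and total variation distance at most $1/4$. By Le Cam's two-point method [17], every estimator has expected error at least $c|\mathcal S|/J$ at one endpoint. □

For $\mathcal L(k,R)$, apply Lemma 11 to the model that Theorem 1 gives for $R'=\min(R,k^{1/3})$. Here $u(k,R')\le2u(k,R)$ and $\mathbb E\eta^2\le k^{2/3}$. For $\mathcal B(k,C)$, apply it to the model of Corollary 2. This proves the lower bounds.

For the upper bounds, let $p_T$ and $\hat p_T$ be the true and empirical laws of $(X_T,Y)$. Then

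$$-\hat H_N(X_T,Y)=\frac1N\sum_{j=1}^N\log p_T(X_T^{(j)},Y^{(j)})+\mathrm{KL}(\hat p_T\|p_T).$$

The last term is nonnegative and bounded by the $\chi^2$ divergence, whose mean is at most $2^{|T|+1}/N$. Since the features are independent and $k\ge2$, we have $\sum_T\chi(T)\log p_T(X_T,Y)=\iota$. Hence

$$\mathbb E|\hat{\mathcal S}_N-\mathcal S|\le\sqrt{\frac{\mathbb E\iota^2}N}+\frac{2\cdot3^k}N.$$

Thus $N\ge4\,\mathbb E\iota^2/\delta^2+4\cdot3^k/\delta$ suffices. Theorem 1 bounds the first term, with $R=\infty$ for the class $\mathcal B(k,C)$. Since $u(k,R)\le2k$ and $\delta\le1$, the second term is also at most $4^ke^{-cu(k,R)}/\delta^2$ when $c$ is small. □

### Proof of Theorem 5

Constants in this proof may depend on $b$, $\lambda$ and the chosen strips. All estimates are uniform in the intercept $a$. A *singular point* of a function means a point where it equals $0$ or $1$.

*Step 1: the limiting curve.* For real $z$, Mellin inversion gives

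$$\sigma(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=1/2}\frac\pi{\sin\pi w}e^{wz}\,dw.$$

Therefore $\mathbb E\,\sigma(z+\sqrt s\,\zeta)$ extends to

$$G(z,s)=\frac1{2\pi i}\int_{\operatorname{Re}w=1/2}\frac\pi{\sin\pi w}e^{wz+sw^2/2}\,dw,$$

which is holomorphic for $z\in\mathbb C$ and $\operatorname{Re}s>0$. Move the contour to $\operatorname{Re}w=\pm3/2$. In each horizontal strip, with $\gamma=e^{s/2}$,

$$\begin{aligned}G&=\gamma e^{z}\big(1+O(e^{\operatorname{Re}z/2})\big)&&(\operatorname{Re}z\le0),\\ 1-G&=\gamma e^{-z}\big(1+O(e^{-\operatorname{Re}z/2})\big)&&(\operatorname{Re}z\ge0).\end{aligned} \tag{7}$$

So each strip contains finitely many singular points of $G(\cdot,b^2)$. At least one singular point exists, by Picard's theorem. None is real. None has $0<|\operatorname{Im}z|<\pi$, because there $\operatorname{Im}\sigma(z)$ has the sign of $\operatorname{Im}z$. Thus $v$ exists and $v\ge\pi$.

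We claim that all singular points of $G(\cdot,s)$ are simple, except for countably many $s>0$. Suppose $G-G(z_0,s_0)$ has a zero of order $j\ge2$ in $z$ at $(z_0,s_0)$. The heat equation $\partial_sG=\frac12\partial_z^2G$ gives, as $\varepsilon\to0$,

$$\varepsilon^{-j}\big[G(z_0+\varepsilon y,s_0\pm\varepsilon^2)-G(z_0,s_0)\big]\to A\,e^{\pm\partial_y^2/2}y^j,\qquad A\ne0.$$

Up to rotation and scaling, the limit is a Hermite polynomial, so it has $j$ distinct zeros. By Hurwitz's theorem, the $j$ nearby zeros are distinct for every real $s\ne s_0$ close to $s_0$. Multiple singular points are therefore isolated in $\mathbb C\times(0,\infty)$. This proves the claim and defines the exceptional set of $b$.

*Step 2: interpolation of the finite model.* Put $P_m(z)=\mathbb E\,\sigma(z+\beta Z_m)$. By (2),

$$\mathcal S_{k,d}(a)=-\sum_{t=0}^k(-1)^{k-t}\binom kt\,\mathbb E\,h\big(P_{d-t}(a+\beta Z_t)\big). \tag{8}$$

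The Mellin integral for $P_m$ has the factor $e^{wz}\cosh^m(\beta w)$ in place of $e^{wz}$. Let $m=d-t$ and $z\in a+\beta(t+2\mathbb Z)$. The shift $w\mapsto w+i\pi/\beta$ then multiplies this factor by $q=(-1)^de^{i\pi a/\beta}$, which does not depend on $t$ or $z$. We may thus fold the integral onto $|\operatorname{Im}w|\le\pi/(2\beta)$, replacing $\pi/\sin\pi w$ by

$$\kappa(w)=\sum_{l\in\mathbb Z}\frac{\pi q^l}{\sin\pi(w+i\pi l/\beta)}.$$

On this band, $\kappa(w)-\pi/\sin\pi w$ is holomorphic and $O(e^{-1/\beta})$. For complex $s$ near $b^2$, define

$$P(z,s)=\frac1{2\pi i}\int_{1/2-i/\beta}^{1/2+i/\beta}\kappa(w)\exp\big(wz+s\beta^{-2}\log\cosh\beta w\big)\,dw.$$

Put $s_t=b^2-t\beta^2$ and $L=d^{3/4}$. On the omitted part of the folded contour, $|\cosh\beta w|\le3/5$. So at the lattice points above with $|z|\le L$,

$$P_{d-t}(z)=P(z,s_t)+O(e^{-cd}).$$

For $w=x+iy$ with $|x|\le3/2$ and $|y|\le1/\beta$, we have

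$$\beta^{-2}\log\cosh\beta w=\tfrac12w^2+O(\beta^2|w|^4),\qquad\operatorname{Re}\big(s\beta^{-2}\log\cosh\beta w\big)\le K-cy^2.$$

It follows that $P=G+O(1/d)$ locally uniformly. Moving the contour also gives (7) for $P$ on $|\operatorname{Re}z|\le2L$, with $\gamma=e^{s/2}+o(1)$, because the horizontal pieces contribute $O(e^{-cd})$. In particular, in a fixed strip and for $|\operatorname{Re}z|\le2L$, the singular points of $P$ stay in a compact set. Note also that $P$ is real for real $z$ and $s$.

Fix a small $\varepsilon>0$. There is an $r>0$ such that the following holds for $|s-b^2|\le r$ and large $d$. On $[-2L,2L]$, both $P$ and $1-P$ have positive real part, so $h(P)$ is defined by principal logarithms. By Hurwitz's theorem and (7), $h(P)$ continues holomorphically to $|\operatorname{Im}z|\le v-\varepsilon/2$, where it is $O(e^{-|\operatorname{Re}z|/2})$.

For real $z$, let $\psi(z,s)$ be $h(P(z,s))$ multiplied by a smooth cutoff. The cutoff equals $1$ on $[1-L,L-1]$, vanishes outside $[-L,L]$, and has uniformly bounded derivatives. Put $\hat\psi(\xi,s)=\int\psi(z,s)e^{i\xi z}\,dz$. In the transform of $\psi-\partial_z^2\psi$, shift the contour over $[1-L,L-1]$ to height $\pm(v-\varepsilon)$. This gives

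$$\sup_{|s-b^2|\le r}|\hat\psi(\xi,s)|\le K\,\frac{e^{-(v-\varepsilon)|\xi|}+e^{-L/2}}{1+\xi^2}. \tag{9}$$

Since $\min(P_m,1-P_m)\le Ke^{-|z|}$, we have $h(P_{d-t}(z))=\psi(z,s_t)+O(e^{-L/2})$ at every lattice point. Fourier inversion in (8) now yields

$$\mathcal S_{k,d}(a)=-\frac1{2\pi}\int_{\mathbb R}e^{-i\xi a}\,\Psi(\xi)\,d\xi+O(2^ke^{-L/2}), \tag{10}$$

where

$$\Psi(\xi)=\sum_{t=0}^k(-1)^{k-t}\binom kt\cos^t(\beta\xi)\,\hat\psi(\xi,s_t).$$

As $L/k\to\infty$, all errors containing $e^{-L/2}$ decay faster than any exponential in $k$.

*Step 3: proof of (i).* Write $\omega=\beta\xi$, and let $\Delta$ be the forward difference in $t$. Then

$$\Psi(\xi)=\big(\cos\omega-1+(\cos\omega)\Delta\big)^k\,\hat\psi(\xi,s_t)\big|_{t=0}.$$

For $j\le k$, Cauchy's estimate in $s$ bounds $|\Delta^j\hat\psi|$ by $j!\,(2\beta^2/r)^j\le(2k\beta^2/r)^j$ times the supremum in (9). Since $k\beta^2\to0$,

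$$|\Psi(\xi)|\le(1-\cos\omega+o(1))^k\sup_{|s-b^2|\le r}|\hat\psi(\xi,s)|. \tag{11}$$

Insert (9) and (11) into (10), use $|\xi|=k|\omega|/(\lambda+o(1))$, and let $\varepsilon\to0$. This proves (i).

*Step 4: proof of (ii).* Since $\Phi(\lambda/v)>0$, the maximizer $\omega_*=2\arctan(\lambda/v)$ lies in $(\pi/2,\pi)$. Fix a closed interval $\Omega\subset(\pi/2,\pi)$ with $\omega_*$ in its interior. By (9) and (11) with $\varepsilon$ small, the frequencies with $|\omega|\notin\Omega$ contribute $O(e^{k(\Phi(\lambda/v)-c)})$ to (10).

Let $z_j=x_j+iv$, for $1\le j\le J$, be the singular points of $G(\cdot,b^2)$ at height $v$. They are simple, and the $x_j$ are distinct. Choose $V>v$ so that there are no other singular points with $0\le\operatorname{Im}z\le V$. The corresponding singular points of $P(\cdot,s_t)$ are simple. Uniformly in $t\le k$, they satisfy

$$z_j(t)=z_j-t\beta^2z_j'+O(\beta^2),\qquad z_j'=-\frac{\partial_sG}{\partial_zG}(z_j,b^2).$$

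Push the contour for $\hat\psi$ up to height $V$, going around vertical slits that run upward from the points $z_j(t)$. The top edge and the ends contribute $O(e^{-V\xi}+e^{-L/2})$. Across slit $j$, the function $h(P)$ jumps by $\pm2\pi i\,(P(z,s_t)-P(z_j(t),s_t))$. This jump has a simple zero at the foot of the slit. Integrating it gives, uniformly for $\omega\in\Omega$ and $t\le k$,

$$\hat\psi(\xi,s_t)=\xi^{-2}e^{-v\xi}\Big(\sum_jA_je^{i\xi x_j}e^{-i\omega\beta tz_j'}+o(1)\Big),$$

where $A_j=\pm2\pi i\,\partial_zG(z_j,b^2)\ne0$.

Because $\cos\omega<0$ on $\Omega$, all the weights in $\Psi$ have the same sign. Precisely, $\Psi(\xi)=(\cos\omega-1)^k\,\mathbb E\hat\psi(\xi,s_t)$, where $t$ is binomial with parameters $k$ and $p_\omega=-\cos\omega/(1-\cos\omega)$. The variable $\beta t$ is bounded and converges in probability to $\lambda p_\omega$, uniformly on $\Omega$. Therefore

$$\Psi(\xi)=(-1)^k\beta^2\,W(\xi)\Big(\sum_jB_j(\omega)e^{i\xi x_j}+o(1)\Big),$$

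where $W(\xi)=(1-\cos\beta\xi)^ke^{-v\xi}$ and $B_j(\omega)=A_j\omega^{-2}e^{-i\omega\lambda p_\omega z_j'}\ne0$.

Let $M=\int_{\Omega/\beta}W(\xi)\,d\xi$. By Laplace's method, $M=e^{k(\Phi(\lambda/v)+o(1))}$, and $\beta\xi\to\omega_*$ in probability under the density $W/M$ on $\Omega/\beta$. Since $-(\log W)''\asymp1/k$ there, this density is unimodal with maximum $O(k^{-1/2})$. Integration by parts shows that its characteristic function tends to zero uniformly on sets bounded away from the origin.

Choose $\alpha\in\mathbb R$ with $B_1(\omega_*)e^{-i\omega_*\alpha}>0$, and set $a_d=x_1+\beta\alpha$. In (10), the terms with $j\ne1$ average to $o(1)$, and the term $j=1$ averages to $|B_1(\omega_*)|+o(1)$. Negative frequencies contribute the complex conjugate. Hence

$$|\mathcal S_{k,d}(a_d)|=\frac{\beta^2M}\pi\big(|B_1(\omega_*)|+o(1)\big),$$

which proves (ii). □

### Proof of Theorem 6

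The upper bound follows from Theorem 1. For the lower bound, put

$$\beta=k^{-1/3},\qquad g=\frac{\cosh(\beta\sum_{i\le k}x_i)}{\cosh^k\beta},\qquad\varepsilon=e^a\cosh^k\beta,\qquad\Delta=\varepsilon^2e^{k\beta^2}.$$

We will choose $a$ so that $\Delta\le1$. Let $f=\Pr(Y=1\mid X_S)$. Since $0\le e^z-\sigma(z)\le e^{2z}$, we have $f\le\varepsilon g$ and $\mathbb E(\varepsilon g-f)\le\Delta$. Also $\mathbb E(\varepsilon g)^2\le\Delta$. These bounds persist after conditioning on $X_T$.

We have $|h(x)+x\log x-x|\le x^2$ on $[0,1]$. The derivative of $x\log x-x$ has modulus at most $4x^{-1/4}+x$ for $x>0$. It follows that

$$\mathbb E\big|h(f_T)+\varepsilon g_T\log(\varepsilon g_T)-\varepsilon g_T\big|\le K\Delta^{3/4}.$$

As $\mathbb Eg_T=1$, this gives

$$\mathcal S=\varepsilon\sum_T\chi(T)\,\mathbb E[g_T\log g_T]+O(2^k\Delta^{3/4}). \tag{12}$$

The function $y(x)=\cosh x\,\log(2\cosh x)-x\sinh x$ decays exponentially and satisfies $y-y''=1/\cosh x$. Taking Fourier transforms,

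$$y(x)=\int_{\mathbb R}e^{i\xi x}w(\xi)\,d\xi,\qquad w(\xi)=\frac1{2(1+\xi^2)\cosh(\pi\xi/2)}.$$

For $|T|=t$, we therefore have

$$\mathbb E[g_T\log g_T]=\int_{\mathbb R}\Big(\frac{\cos\beta\xi}{\cosh\beta}\Big)^tw(\xi)\,d\xi+t(\beta\tanh\beta-\log\cosh\beta)-\log2.$$

The terms that are affine in $t$ cancel in the alternating sum. The sum in (12) thus has modulus

$$\int_{\mathbb R}\Big(1-\frac{\cos\beta\xi}{\cosh\beta}\Big)^kw(\xi)\,d\xi\ \ge\ (2-\beta^2)^k\int_{|\xi-\pi/\beta|\le1}w(\xi)\,d\xi\ \ge\ 2^ke^{-Kk^{1/3}}.$$

Choose $a$ so that $\varepsilon=e^{-K'k^{1/3}}$, with $K'$ a large absolute constant. The error in (12) is $O(2^k\varepsilon^{3/2}e^{k^{1/3}})$, which is less than half of the main term. This choice gives $a=-\Theta(k^{1/3})$. □

## Abbreviations

GWAS: Genome-wide association studies; KL: Kullback–Leibler
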